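# Paraconvex functions and monotone operators on weak Asplund spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a weak Asplund space, every continuous convex function is Gâteaux differentiable on a residual set. We study whether the same must hold for continuous paraconvex and approximately convex functions, and whether monotone operators must be generically single-valued. We prove in ZFC that both answers are positive when the space has a bounded fundamental biorthogonal system; its closed subspaces and finite powers are then weak Asplund too. Under Martin's Maximum, these conclusions hold for all weak Asplund spaces of density at most $\aleph_1$. Under Jensen's principle $\diamondsuit$, we construct a weak Asplund space of density $\aleph_1$ for which both answers are negative, and whose product with a Hilbert space of the same density is not weak Asplund. For spaces of density $\aleph_1$, both questions are therefore independent of ZFC, provided Martin's Maximum is consistent.

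## 1. Introduction

Let $X$ be a real Banach space and let $f$ be a continuous function on an open convex set $U\subset X$. The function $f$ is *strongly 2-paraconvex* if, for some $\rho\geqslant0$,

$$f(tx+(1-t)y)\leqslant tf(x)+(1-t)f(y)+\rho t(1-t)\|x-y\|^2\tag{1.1}$$

for all $x,y\in U$ and $t\in[0,1]$. It is *approximately convex* if, for every $\varepsilon>0$, each point has a neighbourhood on which (1.1) holds with $\varepsilon\|x-y\|$ in place of $\rho\|x-y\|^2$. Jourani, Thibault and Zagrodny [**5**, Theorem 4.3] extended to approximately convex functions the pointwise differentiability criteria of Asplund, Rockafellar and Kenderov. They also asked how far functions with nearly monotone subdifferentials can be from convex functions [**5**, Remark 4.2].

We consider the generic side of this comparison. The space $X$ is *weak Asplund* if every continuous convex function on an open convex subset of $X$ is Gâteaux differentiable on a residual set [**1**, **4**]. This is implied by each of the following properties.

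- **(AC)** Every continuous approximately convex function on an open convex subset of $X$ is Gâteaux differentiable on a residual subset of its domain.
- **(MO)** Every monotone operator from $X$ to $X^*$ is single-valued on a residual subset of the interior of its domain.

Does the weak Asplund property imply them in turn? For paraconvex functions, the question arises from Rolewicz's extension of Mazur's theorem [**18**]; see Zajíček [**21**] for nonseparable results. Property (MO) is known for separable spaces [**22**], Asplund spaces [**10**] and spaces with a Gâteaux smooth norm [**17**]. More generally, both properties hold when $(X^*,w^*)$ belongs to Stegall's class [**19**]. By Kalenda's example [**8**], which builds on [**11**], that condition is consistently stronger than being weak Asplund. To our knowledge, neither implication had been decided. The same is true of the classical problem of whether closed subspaces of weak Asplund spaces are weak Asplund (see [**4**, **16**]).

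We first prove a converse to Stegall's theorem in ZFC (Theorem 4.1). If a weak Asplund space has a bounded fundamental biorthogonal system of infinite cardinality $\kappa$, then its dual satisfies Stegall's condition for all domains of $\pi$-weight at most $\kappa$. Such a space has (AC) and (MO), and every closed subspace of each of its finite powers is weak Asplund. Under Martin's Maximum, a theorem of Todorcevic [**20**] removes the extra hypothesis for spaces of density at most $\aleph_1$.

We then show that the hypothesis cannot be removed in ZFC. Assuming $\diamondsuit$, we construct a weak Asplund space of density $\aleph_1$ (Theorem 5.1). Its open unit ball carries a Lipschitz function satisfying (1.1) that is not generically Gâteaux differentiable, and a bounded monotone operator that is not generically single-valued (Theorem 6.1). We do not decide whether ZFC yields a counterexample of larger density, nor the subspace problem for arbitrary spaces.

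The example uses several earlier ideas. Doubling a set of points in a compact metric space is the method of Kalenda [**7**], and Moors and Somasundaram [**13**] combined it with category in nonseparable spaces. The inductive choice of neighbourhoods is Kunen's [**6**, **14**]; related split Cantor sets appear in [**2**, **12**]. The new point is that a countable supremum of affine functions has generic subgradients that miss almost all the doubled points, whereas paraconvex functions and monotone operators can reach those points.

Section 2 collects facts about minimal mappings. Section 3 gives a coding lemma used for both main results. The positive theorem occupies Section 4, and the example occupies Sections 5 and 6.

## 2. Preliminaries

The letter $\kappa$ denotes an infinite cardinal. We use two facts about a subset $R$ of an arbitrary topological space [**9**, Section 8].

- *Banach category theorem.* If every nonempty open set contains a nonempty open set in which $R$ is residual, then $R$ is residual.
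- *Banach–Mazur–Oxtoby theorem.* Let two players alternately choose the terms of a decreasing sequence of nonempty open sets. If the second player can force the intersection to lie in $R$, then $R$ is residual.

A *$\pi$-base* is a family of nonempty open sets such that every nonempty open set contains one of them.

**Definition 2.1** (see [**3**]). Let $M$ be a topological space. A mapping $F:M\rightrightarrows X^*$ with nonempty values is *hyperplane minimal* if, whenever $U\subset M$ is open and $F(U)$ meets a weak\* open half-space $H$, there is a nonempty open $V\subset U$ with $F(V)\subset H$.

Suppose that such an $F$ is bounded, and put
$$h_U(x):=\sup\{\langle p,x\rangle:p\in F(U)\}.$$
Given $x\in X$ and $\delta>0$, every nonempty open $U$ contains a nonempty open $V$ such that

$$\langle p,x\rangle>h_U(x)-\delta\quad\text{for all }p\in F(V).\tag{2.1}$$

Consequently, for each fixed $x$, the function $\langle\cdot,x\rangle$ is constant on $F(t)$ for a residual set of $t$. Similarly, for any bounded $B\subset X$, the set $V$ can be chosen so that $\sup_{x\in B}\langle\cdot,x\rangle$ has oscillation less than $\delta$ on $F(V)$.

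A continuous approximately convex function $f$ is locally Lipschitz, and it is Gâteaux differentiable exactly where its Clarke subdifferential $\partial f$ is a singleton; see [**15**] and [**5**, (4.17)].

**Proposition 2.1.** *Let $T$ be a monotone operator with nonempty values on an open set, or the subdifferential of a continuous approximately convex function. Then $T$ is locally bounded, and it is hyperplane minimal on every open set on which it is bounded.*

*Proof.* Local boundedness is standard [**15**, **16**]. Fix $p\in T(x)$ and $\varepsilon>0$. For $y$ near $x$ and $q\in T(y)$, we have
$$\langle q-p,y-x\rangle\geqslant-\varepsilon\|y-x\|.$$
In the second case this follows from [**5**, (4.17) and (4.21)]. Let $L$ bound $T$, and take $y=x+s(u+v)$ with $s>0$ small. Then
$$\langle q,u\rangle\geqslant\langle p,u\rangle-\varepsilon\|u+v\|-2L\|v\|.$$
If $\langle p,u\rangle>c$ and $\varepsilon$ is small, this gives $\langle q,u\rangle>c$ for all $y$ in a ball about $x+su$. □

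**Definition 2.2.** The space $X$ has property $(S_\kappa)$ if every bounded hyperplane minimal mapping into $X^*$, defined on a space with a $\pi$-base of cardinality at most $\kappa$, is single-valued on a residual set.

Separable spaces have $(S_\kappa)$, by the observation after (2.1). A product $X\times Y$ has $(S_\kappa)$ if and only if both factors do, since the components of a hyperplane minimal mapping are hyperplane minimal.

**Proposition 2.2.** *If $X$ has $(S_\kappa)$ and density at most $\kappa$, then $X$ has (AC) and (MO), and its closed subspaces are weak Asplund.*

*Proof.* Properties (AC) and (MO) follow from Proposition 2.1 and the Banach category theorem.

For the last assertion, recall that a *cusco* is a weak\* upper semicontinuous mapping with nonempty convex weak\* compact values. Every cusco contains a minimal one, minimal cuscos are hyperplane minimal, and subdifferentials of continuous convex functions are minimal cuscos [**3**, **16**].

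Let $f$ be convex and $L$-Lipschitz on an open ball of a closed subspace $Y$. Choose a minimal cusco $G$ contained in
$$y\mapsto\{p\in X^*:\|p\|\leqslant L,\ p|_Y\in\partial f(y)\}.$$
By minimality of $\partial f$, the restrictions to $Y$ of the elements of $G(y)$ fill $\partial f(y)$. Since $G$ is generically single-valued, so is $\partial f$. □

## 3. Coding a minimal mapping by a tree of functions

Fix a bounded hyperplane minimal mapping $F:M\rightrightarrows X^*$. A *node* is an element of $\kappa^{<\omega}$. We write $|\sigma|$ for its length, $\sigma|i$ for its initial segment of length $i$, and $\tau\succeq\sigma$ when $\tau$ extends $\sigma$. A *child* of $\sigma$ is an extension by one term.

Let $U_\sigma\subset M$ be nonempty open sets with $U_\tau\subset U_\sigma$ for $\tau\succeq\sigma$, and write $h_\sigma:=h_{U_\sigma}$. Let $Y$ be a Banach space, possibly $\{0\}$. Suppose that the functions $b_\sigma:X\times Y\to\mathbb R$ vanish at the origin, are affine in the first variable, and are equi-Lipschitz on bounded sets. Define

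$$v_\sigma(x,y):=h_\sigma(x)+b_\sigma(x,y),\qquad g:=\sup_\sigma v_\sigma,\qquad D_\sigma:=\Big\{g>\sup_{\tau\not\succeq\sigma}v_\tau\Big\}.\tag{3.1}$$

The sets $D_\sigma$ are open, and $D_\emptyset=X\times Y$.

**Lemma 3.1.** *Assume that, for every nonempty open $W\subset X\times Y$ and every $\varepsilon>0$, there are a node $I$ and a point $(x,y)\in W$ such that:*

(a) *$\langle p,x\rangle+b_I(x,y)>g(x,y)-\varepsilon$ for all $p\in F(U_I)$;*

(b) *every nonempty open $V\subset U_I$ contains some $U_J$ with $D_J\cap W\neq\emptyset$.*

*Suppose that the set*
$$G:=\{(x,y):g(\cdot,y)\text{ is Gâteaux differentiable at }x\}$$
*is residual in some nonempty open set. Then $F$ is single-valued on a residual subset of some nonempty open subset of $U_\emptyset$.*

*Proof.* Let $G\supset\bigcap_nG_n$, where the $G_n$ are dense open subsets of a nonempty open set. Choose an open ball $W_1$ with closure in $G_1$. Apply the assumption with $\varepsilon_1=1$ to obtain $I_1$ and $(x_1,y_1)$. We describe a strategy for the second player in $U_{I_1}$.

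Suppose that $W_n$, $I_n$ and $(x_n,y_n)$ have been chosen, and the first player chooses $V\subset U_{I_n}$. Take $J$ as in (b). By continuity, there are $\varepsilon_{n+1}\in\,]0,1/n[$ and an open ball $W_{n+1}$, of diameter less than $1/n$ and with closure in $W_n\cap G_{n+1}$, such that
$$g-\sup_{\tau\not\succeq J}v_\tau>\varepsilon_{n+1}\quad\text{on }W_{n+1}.$$
Apply the assumption to obtain $I_{n+1}$ and $(x_{n+1},y_{n+1})$. Condition (a) forces $I_{n+1}\succeq J$, so the second player may answer with $U_{I_{n+1}}\subset V$.

The points $(x_n,y_n)$ converge to some $(x,y)\in G$. Let $t\in\bigcap_nU_{I_n}$, $p,p'\in F(t)$ and $u\in X$. Since $b_{I_n}$ is affine in its first variable, (a) gives
$$g(x_n+u,y_n)+g(x_n-u,y_n)\geqslant2g(x_n,y_n)-2\varepsilon_n+\langle p-p',u\rangle.$$
Passing to the limit, we obtain
$$g(x+u,y)+g(x-u,y)-2g(x,y)\geqslant\langle p-p',u\rangle.$$
Replace $u$ by $su$, divide by $s$ and let $s\downarrow0$. Since $(x,y)\in G$ and $u$ is arbitrary, $p=p'$. The Banach–Mazur–Oxtoby theorem gives the conclusion. □

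In both applications, distinct nonempty nodes $\sigma$ carry distinct *labels* $\gamma(\sigma)$, and

$$b_\sigma=\sum_{i=1}^{|\sigma|}\eta_i\,\theta_{\gamma(\sigma|i)},\qquad\eta_i:=2^{-i},\tag{3.2}$$

for a family of functions $(\theta_\gamma)$. The *support* of a point is the set of $\gamma$ for which $\theta_\gamma$ does not vanish there.

**Remark 3.1.** At a point of finite support, the supremum defining $g$ is attained either at the root or at a node whose label lies in the support. Indeed, there are finitely many such nodes, and replacing $\sigma$ by its longest initial segment of this kind does not decrease $v_\sigma$.

## 4. Weak Asplund spaces with large biorthogonal systems

**Definition 4.1.** The space $X$ has property $(B_\kappa)$ if there is a biorthogonal system $(u_\gamma,\varphi_\gamma)_{\gamma<\kappa}$ in $X\times X^*$ such that both families are bounded, and the vectors $x$ with $\varphi_\gamma(x)=0$ for all but finitely many $\gamma$ are dense in $X$.

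A bounded biorthogonal system of cardinality $\kappa$ that is *fundamental*, meaning that the $u_\gamma$ span a dense subspace, gives $(B_\kappa)$. By the open mapping theorem, $X$ has $(B_\kappa)$ whenever one of its quotients does.

**Theorem 4.1.** *Every weak Asplund space with property $(B_\kappa)$ has property $(S_\kappa)$.*

Let $F:M\rightrightarrows X^*$ be hyperplane minimal and bounded by $1$. Let $\mathcal V$ be a $\pi$-base of $M$ of cardinality at most $\kappa$. Normalize the system so that $\|u_\gamma\|\leqslant1$.

The difficulty is that a move along $u_\gamma$ may change the support functions $h_U$ by much more than it changes the small terms in (3.2). The following lemma provides moves that favour a prescribed open set. Call a nonempty open $U\subset M$ *$k$-stable* if, for every nonempty open $V\subset U$, there are $\kappa$ indices $\gamma$ with
$$h_V(u_\gamma)>h_U(u_\gamma)-\eta_k/2.$$

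**Lemma 4.1.** *For each $k$, every nonempty open subset of $M$ contains a $k$-stable set.*

*Proof.* Otherwise there are nonempty open sets $V_0\supset V_1\supset\cdots$ such that, for each $i$,
$$h_{V_{i+1}}(u_\gamma)\leqslant h_{V_i}(u_\gamma)-\eta_k/2$$
with fewer than $\kappa$ exceptional indices. For any $n$, some $\gamma$ satisfies the first $n$ of these inequalities. This is impossible when $n\eta_k/2>2$. □

*Proof of Theorem 4.1.* By the Banach category theorem, it suffices to find, inside an arbitrary nonempty open set, a nonempty open set on which $F$ is generically single-valued. Choose a $1$-stable set $U_\emptyset$ inside the given set.

*Step 1: the tree.* Enumerate the nodes in order type $\kappa$, each after its proper initial segments. Once $U_\sigma$ is defined, assign to the children of $\sigma$ pairs $(V,n)$ with $V\in\mathcal V$, $V\subset U_\sigma$ and $n\geqslant1$, using every such pair.

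Let $J$ be a child of $\sigma$, of length $k$ and with pair $(V,n)$. Inductively, $U_\sigma$ is $k$-stable. Fewer than $\kappa$ labels have been used, so we can choose an unused label $\gamma(J)$ such that $u_J:=u_{\gamma(J)}$ satisfies $h_V(u_J)>h_\sigma(u_J)-\eta_k/2$. By (2.1) and Lemma 4.1, there is a $(k+1)$-stable set $U_J\subset V$ such that

$$\langle p,u_J\rangle>\max\{h_\sigma(u_J)-\eta_k/2,\ h_V(u_J)-1/n\}\quad\text{for all }p\in F(U_J).\tag{4.1}$$

In particular, $\langle\cdot,u_J\rangle$ has oscillation at most $1/n$ on $F(U_J)$.

Use (3.1) and (3.2) with $Y=\{0\}$ and $\theta_\gamma=\varphi_\gamma$. The functions $v_\sigma$ and $g$ are convex and $L$-Lipschitz, where $L:=1+\sup_\gamma\|\varphi_\gamma\|$. For $J$, $\sigma$ and $k$ as above and $r>0$, biorthogonality and (4.1) give

$$\begin{aligned}
v_\tau(x+ru_J)&\geqslant v_\tau(x)+rh_\sigma(u_J)+r\eta_k/2&&\text{if }\tau\succeq J,\\
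v_\tau(x+ru_J)&\leqslant v_\tau(x)+rh_\sigma(u_J)&&\text{if }\tau\succeq\sigma,\ \tau\not\succeq J.
\end{aligned}\tag{4.2}$$

Since $X$ is weak Asplund, it remains only to verify (a) and (b) of Lemma 3.1. Fix $W$ and $\varepsilon$.

*Step 2: there are a node $\sigma$ and a finitely supported $x\in W\cap D_\sigma$ with $v_\sigma(x)=g(x)$.* Start with $\sigma=\emptyset$ and any finitely supported $x\in W$. Let $m$ bound the lengths of the nodes whose labels lie in the support of $x$.

If $v_\sigma(x)<g(x)$, Remark 3.1 gives a maximizing node $\tau$ of length at most $m$. It properly extends $\sigma$, because $x\in D_\sigma$. Let $J$ be the child of $\sigma$ with $\tau\succeq J$. For small $r>0$, the point $x+ru_J$ lies in $W\cap D_\sigma$, and hence in $D_J$ by (4.2). Replace $(x,\sigma)$ by $(x+ru_J,J)$. The bound $m$ remains valid, so the procedure stops after at most $m$ replacements.

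*Step 3: the node $I$.* Take $x$ and $\sigma$ from Step 2, and put $k:=|\sigma|+1$. Choose $r\in\,]0,1]$ such that the closed ball $B[x,2r]$ lies in $W\cap D_\sigma$. Let
$$r':=\frac{r\eta_k}{8L},\qquad0<\delta<\min\Big\{\frac\varepsilon2,\frac{r'\eta_{k+1}}4\Big\}.$$
By (2.1) and Step 1, infinitely many children $I$ of $\sigma$ have the following two properties on $F(U_I)$: the function $\langle\cdot,x\rangle$ exceeds $h_\sigma(x)-\delta$, and the function $\langle\cdot,u_I\rangle$ has oscillation less than $\delta$. Choose one for which no $\tau\succeq I$ has its label in the support of $x$. Put $x_1:=x+ru_I$.

We have $v_I(x)\geqslant g(x)-\delta$. By (4.2),
$$v_I(x_1)-v_\tau(x_1)\geqslant r\eta_k/2-\delta>2Lr'\quad\text{if }\tau\succeq\sigma,\ \tau\not\succeq I.$$
Hence $B[x_1,r']\subset W\cap D_I$. For $\tau\succeq I$ we have $b_\tau(x_1)=b_I(x_1)$, so $g(x_1)=v_I(x_1)$. The oscillation of $\langle\cdot,x_1\rangle$ on $F(U_I)$ is at most $2\delta$. This proves (a) at $x_1$.

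It also shows that $v_J(x_1)\geqslant g(x_1)-2\delta$ for every child $J$ of $I$. Since $r'\eta_{k+1}/2>2\delta$, another use of (4.2) gives $x_1+r'u_J\in W\cap D_J$. The sets $U_J$ form a $\pi$-base of $U_I$, which proves (b). □

Proposition 2.2 and the stability of $(S_\kappa)$ under finite products give the first corollary.

**Corollary 4.1.** *Let $X$ be a weak Asplund space with a bounded fundamental biorthogonal system or, more generally, with $(B_\kappa)$ for $\kappa=\operatorname{dens}X$. Then $X$ has (AC) and (MO), and every closed subspace of $X^n$ is weak Asplund for every $n$.*

**Corollary 4.2.** *Assume Martin's Maximum. Every weak Asplund space of density at most $\aleph_1$ has (AC) and (MO). The class of these spaces is stable under closed subspaces and finite products.*

*Proof.* Under Martin's Maximum, every Banach space of density $\aleph_1$ has a quotient with a Schauder basis of length $\omega_1$ [**20**]. Normalize the basis and keep uncountably many indices on which the coordinate functionals are bounded. This gives $(B_{\aleph_1})$. Hence all the spaces in question have $(S_{\aleph_1})$, as do their finite products, and Proposition 2.2 applies. □

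## 5. A weak Asplund space with few convex functions

In this section and the next we assume $\diamondsuit$, and hence the continuum hypothesis. Let $M:=\omega_1^\omega$, where $\omega_1$ is discrete.

**Theorem 5.1** ($\diamondsuit$). *There is a compact Hausdorff space $K$ such that:*

(a) *$X:=C(K)\times C(K)$ is a weak Asplund space of density $\aleph_1$;*

(b) *some bounded hyperplane minimal mapping $F:M\rightrightarrows C(K)^*$ is multivalued on a set that is nonmeagre in every nonempty open subset of $M$.*

We prepare the proof with four lemmas. The first selects the points to be doubled.

**Lemma 5.1.** *There are distinct points $s_\alpha\in M$, $\alpha<\omega_1$, forming a set that is nonmeagre in every nonempty open set, such that each $\beta<\omega_1$ belongs to the range of all but countably many $s_\alpha$.*

*Proof.* By $\diamondsuit$, there are sets $H_\lambda\subset\omega\times\lambda^{<\omega}$, $\lambda<\omega_1$, such that every $H\subset\omega\times\omega_1^{<\omega}$ satisfies $H\cap(\omega\times\lambda^{<\omega})=H_\lambda$ for stationarily many $\lambda$. Call $\lambda$ *good* if every element of $\lambda^{<\omega}$ has an extension in each section $H_\lambda(n)$.

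For each infinite $\lambda<\omega_1$ and each $a\in\lambda^{<\omega}$, choose a surjection $s_{\lambda,a}:\omega\to\lambda$ extending $a$. If $\lambda$ is good, choose it, by successive extensions, with an initial segment in every $H_\lambda(n)$. Enumerate all these points without repetition. The assertion about ranges is immediate.

Let $G_n\subset M$ be dense open sets. Let $H$ consist of the pairs $(n,a)$ such that the cylinder determined by $a$ lies in $G_n$. For a closed unbounded set of $\lambda$, every element of $\lambda^{<\omega}$ has an extension in each $H(n)\cap\lambda^{<\omega}$. So $H$ is guessed at arbitrarily large good $\lambda$, and for these $\lambda$ all the points $s_{\lambda,a}$ lie in $\bigcap_nG_n$. Thus our set meets $\bigcap_nG_n$ inside every cylinder. □

Let $Q:=(2^\omega)^\omega$, which is a Cantor space. The letter $O$ always denotes one of its countably many clopen subsets. Fix distinct $r_\beta\in2^\omega$, $\beta<\omega_1$, and define a continuous injection $\iota:M\to Q$ by $\iota(s):=(r_{s(k)})_k$. Put
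$$t_\alpha:=\iota(s_\alpha),\qquad A:=\{t_\alpha:\alpha<\omega_1\},\qquad A_\alpha:=\{t_\beta:\beta<\alpha\}.$$

**Lemma 5.2.** *There are functions $e_\alpha:Q\to\{-1,0,1\}$, with zero sets $N_\alpha$, such that:*

(i) *$t_\alpha\in N_\alpha\subset A_{\alpha+1}$, and $e_\alpha$ is constant near each point outside $N_\alpha$, so that $N_\alpha$ is compact;*

(ii) *if $t_\beta\in N_\alpha$, then $e_\alpha=e_\beta$ near $t_\beta$;*

(iii) *there is a sequence $s^n\to s_\alpha$ in $M$ with $e_\alpha(\iota(s^n))=(-1)^n$;*

(iv) *for every countable $E\subset A^m$ there is $\lambda<\omega_1$ with the following property. If $\lambda\leqslant\alpha_1<\dots<\alpha_m$ and $(t_{\alpha_i})_i$ lies in the closure of $E$ in $Q^m$, then $E$ meets $\prod_i(O_i\cap N_{\alpha_i})$ for all clopen sets $O_i\ni t_{\alpha_i}$.*

*Proof.* List the countable subsets of all finite powers of $A$ as $(E_\xi)_{\xi<\omega_1}$. At stage $\alpha$, consider the sets

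$$\{a_i:a\in E_\xi,\ a_j\in B_j\text{ for all }j\neq i\},\tag{5.1}$$

where $\xi<\alpha$, $E_\xi\subset A_\alpha^m$, $i\leqslant m$, and each $B_j$ has the form $O$ or $O\cap N_\beta$ with $\beta<\alpha$. There are countably many of them. List those with $t_\alpha$ in their closure as $(P_n)$, repeating each infinitely often. If there are none, omit the points $t_{\beta_n}$ below.

Start with $O_0:=Q$. Given $O_n\ni t_\alpha$, choose $t_{\beta_n}\in P_n\cap O_n$. Choose also $s^n\in M$ with $s^n|n=s_\alpha|n$ and $\iota(s^n)\in O_n\setminus\{t_\alpha,t_{\beta_n}\}$. Then choose a clopen neighbourhood $O_{n+1}\subset O_n$ of $t_\alpha$, of diameter less than $1/(n+1)$, that omits both points.

On $O_n\setminus O_{n+1}$, let $e_\alpha$ equal $e_{\beta_n}$ on a clopen neighbourhood of $t_{\beta_n}$ omitting $\iota(s^n)$, and equal $(-1)^n$ elsewhere. Put $e_\alpha(t_\alpha):=0$. Properties (i)–(iii) follow by induction. Moreover, $O\cap N_\alpha$ meets every $P_n$ whenever $O\ni t_\alpha$.

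For (iv), write $E=E_\xi$ and take $\lambda>\xi$ with $E\subset A_\lambda^m$. We show by induction on $i$ that $E$ meets every product
$$\prod_{j\leqslant i}(O_j\cap N_{\alpha_j})\times\prod_{j>i}O_j,\qquad O_j\ni t_{\alpha_j}.$$
For $i=0$ this is the assumption. For the inductive step, use the factors with $j\neq i$ as the sets $B_j$ in (5.1). The resulting set has $t_{\alpha_i}$ in its closure, by the inductive hypothesis. It was therefore listed at stage $\alpha_i$, and so it meets $O_i\cap N_{\alpha_i}$. □

Form $K$ from $Q$ by replacing each $t\in A$ with two points $t^+$ and $t^-$. Let $\pi:K\to Q$ be the natural map. Define $\bar e_\alpha:K\to\{-1,1\}$ by $\bar e_\alpha(t^\pm):=\pm1$ for $t\in N_\alpha$, and by $\bar e_\alpha:=e_\alpha\circ\pi$ elsewhere. Give $K$ the coarsest topology making $\pi$ and all $\bar e_\alpha$ continuous. It is Hausdorff and zero-dimensional.

By (i) and (ii), the sets $\pi^{-1}(O)$ with $O\ni t$ form a neighbourhood base at $t\notin A$. Likewise, the sets

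$$\pi^{-1}(O)\cap\{\bar e_\alpha=\pm1\},\qquad O\ni t_\alpha,\tag{5.2}$$

form a base at $t_\alpha^\pm$. Thus every open set containing a fibre $\pi^{-1}(t)$ contains some $\pi^{-1}(O)$ with $O\ni t$. Since $Q$ is compact and the fibres are finite, $K$ is compact.

Write $1_O$ for the indicator function of $\pi^{-1}(O)$. The locally constant functions are dense in $C(K)$. By the description of the neighbourhoods, each of them has the form

$$y=\sum_i1_{O_i}(a_i+c_i\bar e_{\alpha_i}),\tag{5.3}$$

where $(O_i)$ is a finite clopen partition of $Q$.

**Lemma 5.3.** *Let $\lambda<\omega_1$. Suppose that $\mu\in C(K)^*$ has no atoms over $A\setminus A_\lambda$, and annihilates all the functions $1_O$ and $1_O\bar e_\alpha$ with $\alpha<\lambda$. Then $\mu=0$.*

*Proof.* For $\alpha<\lambda$, let $O$ decrease to $\{t_\alpha\}$. We obtain $\mu(\{t_\alpha^+\})\pm\mu(\{t_\alpha^-\})=0$. So $\mu$ has no atoms over $A$, and each countable set $\pi^{-1}(N_\gamma)$ is $|\mu|$-null. The set $O\setminus N_\gamma$ is a countable disjoint union of clopen sets on which $e_\gamma$ is constant. Hence $\mu$ annihilates $1_O\bar e_\gamma$ for every $\gamma$, and therefore every function (5.3). □

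We give $X=C(K)\times C(K)$ the maximum norm and regard the elements of $X^*$ as pairs of measures on $K$. For such a pair $\mu$, we write $|\mu|$ for the sum of the two variations.

**Lemma 5.4.** *Every Lipschitz convex function $f$ on $X$ is the supremum of countably many continuous affine functions.*

*Proof.* Otherwise we can choose recursively points $x_\xi$ and supporting affine functions $\mu_\xi+c_\xi$, $\xi<\omega_1$, such that
$$\langle\mu_\xi,x_\xi\rangle+c_\xi=f(x_\xi)>\sup_{\zeta<\xi}\big(\langle\mu_\zeta,x_\xi\rangle+c_\zeta\big).$$
The $\mu_\xi$ are bounded. Pass to an uncountable subfamily on which the gaps are bounded away from zero, the $x_\xi$ are bounded, and the $c_\xi$ are sufficiently close to each other. After rescaling the $x_\xi$, we have $\|x_\xi\|\leqslant1$ and, for some $\varepsilon>0$,

$$\langle\mu_\xi-\mu_\zeta,x_\xi\rangle\geqslant\varepsilon\quad\text{whenever }\zeta<\xi.\tag{5.4}$$

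Deleting atoms of total variation less than $\varepsilon/4$ and halving $\varepsilon$, we may assume that each $\mu_\xi$ has atoms over only finitely many points of $A$. By the $\Delta$-system lemma, we may assume that these finite sets consist of a fixed set $R$ together with pairwise disjoint blocks of a fixed size $m$. Write the block of $\mu_\xi$ as $a^\xi\in A^m$, in increasing order of indices.

Let $\nu_\xi$ be what remains of $\mu_\xi$ after all its atoms over $A$ are removed. Let $z_\xi$ record the following data:

- the masses of $\mu_\xi$ at the points over $R$ and over $a^\xi$, in order;
- the images under $\pi$ of the positive and negative parts of both components of $\nu_\xi$.

With the weak\* topology on bounded sets of measures on $Q$, the $z_\xi$ lie in a compact metrizable space $Z$.

Choose $\xi_0<\omega_1$ such that the pairs $(a^\zeta,z_\zeta)$ with $\zeta<\xi_0$ are dense among all these pairs in $Q^m\times Z$. Apply Lemma 5.2(iv) to the sets
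$$\{a^\zeta:\zeta<\xi_0,\ z_\zeta\in B\},$$
where $B$ runs through a countable base of $Z$. (This step is unnecessary if $m=0$.) Since the blocks are disjoint, there is $\xi\geqslant\xi_0$ such that all indices in $a^\xi$ exceed the countably many ordinals so obtained. Hence there are $\zeta_n<\xi_0$ such that $z_{\zeta_n}\to z_\xi$ and, writing $a_i^\xi=t_{\alpha_i}$,
$$a_i^{\zeta_n}\in N_{\alpha_i},\qquad a_i^{\zeta_n}\to t_{\alpha_i}.$$

By (5.2), $(a_i^{\zeta_n})^\pm\to t_{\alpha_i}^\pm$ in $K$. So $\mu_{\zeta_n}-\nu_{\zeta_n}\to\mu_\xi-\nu_\xi$ weak\*.

Now consider one of the four positive measures making up $\nu_{\zeta_n}$. Any weak\* cluster point of this sequence has the same image under $\pi$ as the corresponding part of $\nu_\xi$. That image has no atoms in $A$, so the two positive measures have no atoms over $A$. They coincide by Lemma 5.3 with $\lambda=0$. Thus $\mu_{\zeta_n}\to\mu_\xi$ weak\*, contradicting (5.4). □

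*Proof of Theorem 5.1.* (a) The density is at most $\aleph_1$ by (5.3). For $\beta<\alpha$, evaluation at $t_\alpha^\pm$ gives $\|\bar e_\alpha-\bar e_\beta\|=2$. So the density equals $\aleph_1$.

A continuous convex function agrees locally with a Lipschitz convex function on $X$. It therefore suffices to treat a Lipschitz convex $f$ on $X$. By Lemma 5.4, write $f=\sup_n(\mu_n+c_n)$. For each $k$, the closed sets
$$Z_{\beta,k}:=\pi^{-1}\{t\in Q:t(k)=r_\beta\},\qquad\beta<\omega_1,$$
are pairwise disjoint. We can thus fix $\beta$ such that $|\mu_n|(Z_{\beta,k})=0$ for all $n$ and $k$.

Fix $k$, a number $\varepsilon>0$ and a nonempty open $W\subset X$. The quantity $|\mu|(K\setminus Z_{\beta,k})$ is the supremum of $\mu$ over the elements of the unit ball that vanish on $Z_{\beta,k}$. Apply the observation following (2.1) to this function and to the norm. We obtain a nonempty open $W'\subset W$ such that
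$$\mu\mapsto|\mu|(Z_{\beta,k})=\|\mu\|-|\mu|(K\setminus Z_{\beta,k})$$
has oscillation less than $2\varepsilon$ on $\partial f(W')$.

Take a closed ball $B[x,\rho]\subset W'$, and choose $n$ with $\langle\mu_n,x\rangle+c_n>f(x)-\varepsilon\rho$. The Brøndsted–Rockafellar theorem [**16**] gives $\mu\in\partial f(B[x,\rho])$ with $\|\mu-\mu_n\|\leqslant\varepsilon$. Hence $|\mu|(Z_{\beta,k})<3\varepsilon$ throughout $\partial f(W')$.

It follows that, for a residual set of $x$, every $\mu\in\partial f(x)$ satisfies $|\mu|(\bigcup_kZ_{\beta,k})=0$. By Lemma 5.1, this union contains $\pi^{-1}(A\setminus A_\lambda)$ for some $\lambda<\omega_1$. For a residual set of $x$, all elements of $\partial f(x)$ also agree, in each component, on the countably many functions $1_O$ and $1_O\bar e_\alpha$ with $\alpha<\lambda$. At points with both properties, Lemma 5.3 shows that $\partial f(x)$ is a singleton.

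(b) Let $F(s)$ be the set of Dirac measures at the points of $\pi^{-1}(\iota(s))$. It is multivalued at every $s_\alpha$. By Lemma 5.1, only hyperplane minimality remains to be checked.

Let $U\ni s$ be open, and let $N$ be a neighbourhood in $K$ of a point over $\iota(s)$. It suffices to find $O$ meeting $\iota(U)$ with $\pi^{-1}(O)\subset N$, since one can then take $V=U\cap\iota^{-1}(O)$. This is immediate if $\iota(s)\notin A$. If $s=s_\alpha$, then $N$ contains a set (5.2). By (i) and (iii) of Lemma 5.2, a small clopen neighbourhood of $\iota(s^n)$ works for large $n$ of the appropriate parity. □

**Corollary 5.1** ($\diamondsuit$). *There is a weak Asplund space $X$ of density $\aleph_1$ such that $X\times\ell_2(\omega_1)$ is not weak Asplund.*

*Proof.* For the space of Theorem 5.1, this product has $(B_{\aleph_1})$ and fails $(S_{\aleph_1})$. Apply Theorem 4.1. □

## 6. Failure of generic differentiability and generic single-valuedness

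We keep $K$, $X$ and $F$ from Section 5.

**Theorem 6.1** ($\diamondsuit$). *On the open unit ball $\Omega$ of the weak Asplund space $X$, there exist:*

(a) *a Lipschitz strongly 2-paraconvex function whose set of points of Gâteaux differentiability is residual in no nonempty open set;*

(b) *a bounded monotone operator with nonempty values whose set of points of single-valuedness is residual in no nonempty open set.*

We replace the biorthogonal functionals of Section 4 with nonlinear functions. For $y\in C(K)$ and $\alpha<\omega_1$, put
$$j_\alpha(y):=\tfrac12\big(y(t_\alpha^+)-y(t_\alpha^-)\big),\qquad d_\alpha(y):=\sup_{\beta\geqslant\alpha}|j_\beta(y)|,$$
$$m_\alpha:=d_\alpha-d_{\alpha+1},\qquad l_\alpha:=j_\alpha-d_{\alpha+1},\qquad\theta_\alpha:=(l_\alpha^+)^3,$$
where $l_\alpha^+:=\max\{l_\alpha,0\}$. Each $d_\alpha$ is convex and $1$-Lipschitz, and each $l_\alpha$ is concave and $2$-Lipschitz. Also,

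$$0\leqslant l_\alpha^+\leqslant m_\alpha,\qquad\sum_\alpha m_\alpha(y)\leqslant\|y\|.\tag{6.1}$$

In particular, $\Theta(y):=(\theta_\alpha(y))_\alpha$ belongs to $c_0(\omega_1)$.

**Lemma 6.1.** (i) *For every $y\in C(K)$, the function $\alpha\mapsto d_\alpha(y)$ is eventually zero and continuous at limit ordinals.*

(ii) *Let $y$ be locally constant and $r>0$. Then $\Theta(y)$ has finite support. For every sufficiently large $\gamma<\omega_1$, there is a locally constant $y'$ with*
$$\|y'-y\|\leqslant2r,\qquad\Theta(y')=\Theta(y)+r^3\,1_{\{\gamma\}}.$$

*Proof.* Let $y$ be as in (5.3). Then $j_\beta(y)=c_i$ when $t_\beta\in O_i\cap N_{\alpha_i}$, and $j_\beta(y)=0$ when $t_\beta$ lies in none of these sets.

By compactness and Lemma 5.2(ii), a nonempty set $O_i\cap N_{\alpha_i}$ is covered by finitely many sets $N_\beta$ with $t_\beta\in O_i\cap N_{\alpha_i}$. It therefore has a point of largest index $\beta_i$. Consequently,
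$$d_\alpha(y)=\max\{|c_i|:\beta_i\geqslant\alpha\},$$
with value zero if there is no such $i$. This proves (i) for locally constant $y$, and uniform approximation gives the general case. Together with (6.1), it also shows that $\Theta(y)$ has finite support.

Let $\gamma$ exceed every $\alpha_i$, and choose $O\ni t_\gamma$ disjoint from $\bigcup_iN_{\alpha_i}$. Put
$$y':=y+r\sum_i\operatorname{sgn}(c_i)1_{O_i}\bar e_{\alpha_i}+r1_O\bar e_\gamma.$$
Each nonzero $j_\beta(y)$ keeps its sign, and its modulus increases by $r$. For $t_\beta\in O\cap N_\gamma$, the value of $j_\beta$ changes from $0$ to $r$. All other values remain zero. Hence $d_\alpha(y')=d_\alpha(y)+r$ for $\alpha\leqslant\gamma$, and $d_\alpha(y')=0$ for $\alpha>\gamma$.

For $\alpha<\gamma$, we have $l_\alpha(y')=l_\alpha(y)$ if $j_\alpha(y)>0$, and both numbers are nonpositive otherwise. Finally, $l_\gamma$ changes from $0$ to $r$, and $l_\alpha$ remains zero for $\alpha>\gamma$. □

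Take the nodes in $\omega_1^{<\omega}$ and put $U_\emptyset:=M$. Let the sets $U_J$, for the children $J$ of $\sigma$, list each cylinder contained in $U_\sigma$ uncountably many times. Give the nonempty nodes distinct labels in $\omega_1$. Define
$$\Phi(x,z):=\sup_\sigma\Big(h_\sigma(x)+\sum_{i=1}^{|\sigma|}\eta_iz_{\gamma(\sigma|i)}\Big),\qquad g(x,y):=\Phi(x,\Theta(y)).$$
The function $\Phi$ is convex on $C(K)\times c_0(\omega_1)$, is $1$-Lipschitz in each variable, and is nondecreasing in $z$. The function $g$ has the form (3.1)–(3.2), with both factors equal to $C(K)$ and with $b_\sigma$ depending only on $y$.

**Lemma 6.2.** *The set $G$ of points $(x,y)\in X$ such that $g(\cdot,y)$ is Gâteaux differentiable at $x$ is residual in no nonempty open set.*

*Proof.* By Theorem 5.1(b), it suffices to verify (a) and (b) of Lemma 3.1. Given $W$ and $\varepsilon$, choose $(x,y)\in W$ with $y$ locally constant, and $r>0$ with $\{x\}\times B[y,4r]\subset W$. By Remark 3.1, $g(x,y)=v_\sigma(x,y)$ for some $\sigma$. Put $k:=|\sigma|+1$, and take $0<\delta<\min\{\varepsilon,\eta_{k+1}r^3\}$.

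By (2.1), uncountably many children $I$ of $\sigma$ satisfy $\langle p,x\rangle>h_\sigma(x)-\delta$ for all $p\in F(U_I)$. Choose one whose label is large enough for Lemma 6.1(ii), and let $y_1$ be the resulting function. Passing from $y$ to $y_1$ adds $\eta_kr^3$ to $v_\tau$ for $\tau\succeq I$ and changes no other $v_\tau$. Since $b_I\geqslant b_\sigma$,
$$\langle p,x\rangle+b_I(x,y_1)>g(x,y)+\eta_kr^3-\delta\geqslant g(x,y_1)-\delta\quad\text{for all }p\in F(U_I).$$
This is (a) at $(x,y_1)$.

Given a nonempty open $V\subset U_I$, choose a child $J$ of $I$ with $U_J\subset V$ whose label is large enough to apply Lemma 6.1(ii) to $y_1$. The resulting $y_2$ satisfies
$$v_J(x,y_2)\geqslant g(x,y_1)-\delta+\eta_{k+1}r^3>g(x,y_1)\geqslant\sup_{\tau\not\succeq J}v_\tau(x,y_2).$$
Thus $(x,y_2)\in W\cap D_J$, which is (b). □

*Proof of Theorem 6.1.* (a) Define
$$f(x,y):=g(x,y)-\sum_\alpha\theta_\alpha(y).$$
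Every point of Gâteaux differentiability of $f$ belongs to $G$. Moreover, $f$ is a supremum of functions of the form

$$h_\sigma(x)-\sum_\alpha a_\alpha\theta_\alpha(y),\qquad0\leqslant a_\alpha\leqslant1.\tag{6.2}$$

Let $\|y\|,\|y'\|<1$ and $t\in[0,1]$. The function $\chi(s):=(s^+)^3$ is nondecreasing, with $\chi'(s)=3(s^+)^2$ and $\chi''(s)=6s^+$. Using (6.1) and the fact that $l_\alpha$ is concave and $2$-Lipschitz, we obtain
$$|\theta_\alpha(y)-\theta_\alpha(y')|\leqslant6\big(m_\alpha(y)+m_\alpha(y')\big)\|y-y'\|$$
and
$$\begin{aligned}
\theta_\alpha(ty+(1-t)y')&\geqslant\chi\big(tl_\alpha(y)+(1-t)l_\alpha(y')\big)\\
&\geqslant t\theta_\alpha(y)+(1-t)\theta_\alpha(y')-12\big(m_\alpha(y)+m_\alpha(y')\big)t(1-t)\|y-y'\|^2.
\end{aligned}$$
Summing over $\alpha$ shows that every function (6.2) is $13$-Lipschitz on $\Omega$ and satisfies (1.1) there with $\rho=24$. Both properties pass to the supremum. Lemma 6.2 now gives (a).

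(b) For each $y$ and $\alpha$, choose $q_\alpha(y)\in\partial d_\alpha(y)$. Let $(x,y)\in\Omega$ and $(p,w)\in\partial\Phi(x,\Theta(y))$. Then $\|p\|\leqslant1$ and $0\leqslant w_\alpha\leqslant1$. By (6.1), the numbers $c_\alpha:=3w_\alpha l_\alpha^+(y)^2$ satisfy $0\leqslant c_\alpha\leqslant3m_\alpha(y)$. Put
$$y^*:=\sum_\alpha\Big(c_\alpha j_\alpha+3m_\alpha(y)q_\alpha(y)+\big(3m_\alpha(y)-c_\alpha\big)q_{\alpha+1}(y)\Big).$$
This series converges absolutely, and $\|y^*\|\leqslant6$. Let $T(x,y)$ be the set of all pairs $(p,y^*)$ obtained in this way. The operator $T$ is bounded and has nonempty values on $\Omega$.

Every subgradient of $\Phi(\cdot,\Theta(y))$ at $x$ is the first component of a subgradient of $\Phi$, by the Hahn–Banach theorem. So $T$ is multivalued on $\Omega\setminus G$. It remains to prove that $T$ is monotone.

Take a second point $(x',y')\in\Omega$, and put $\delta_\alpha:=d_\alpha(y')-d_\alpha(y)$. Convexity of $\Phi$ and of $\chi$ gives
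$$g(x',y')-g(x,y)\geqslant\langle p,x'-x\rangle+\sum_\alpha c_\alpha\big(j_\alpha(y'-y)-\delta_{\alpha+1}\big).$$
We have $\langle q_\alpha(y),y'-y\rangle\leqslant\delta_\alpha$, and all coefficients in $y^*$ are nonnegative. Therefore

$$\langle(p,y^*),(x'-x,y'-y)\rangle\leqslant g(x',y')-g(x,y)+3\sum_\alpha m_\alpha(y)(\delta_\alpha+\delta_{\alpha+1}).\tag{6.3}$$

Add to (6.3) the corresponding inequality for any $(p',y'^*)\in T(x',y')$. Since $m_\alpha(y')-m_\alpha(y)=\delta_\alpha-\delta_{\alpha+1}$, we obtain
$$\langle(p'-p,y'^*-y^*),(x'-x,y'-y)\rangle\geqslant3\sum_\alpha(\delta_\alpha^2-\delta_{\alpha+1}^2)=3\delta_0^2\geqslant0.$$
The last series converges absolutely by (6.1), and it telescopes by transfinite induction using Lemma 6.1(i). □

Since $X$ is weak Asplund, the function in (a) is not a difference of continuous convex functions on any open ball. By contrast, a continuous function satisfying (1.1) on a Hilbert space is always such a difference.

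The principle $\diamondsuit$ holds in the constructible universe, and Martin's Maximum is consistent relative to a supercompact cardinal. Corollary 4.2, Corollary 5.1 and Theorem 6.1 therefore give our final result.

**Corollary 6.1.** *If ZFC is consistent with Martin's Maximum, then each of the following statements is independent of ZFC:*

(a) *every weak Asplund space of density $\aleph_1$ has (AC);*

(b) *every weak Asplund space of density $\aleph_1$ has (MO);*

(c) *the product of any two weak Asplund spaces of density $\aleph_1$ is weak Asplund.*

*Statement (a) remains independent when (AC) is restricted to Lipschitz strongly 2-paraconvex functions.*
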